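# On the order of row and column reductions in the linear assignment problem

Claude

*Autonomous unpublished manuscript*

The rows and columns of a nonnegative $n\times n$ cost matrix are reduced one at a time, in any order, and a maximum set of assignments is made on the zeros. For every such matrix the best order is determined by a minimum-cost edge cover. For i.i.d. costs with density $\lambda+O(x)$ near zero, $\lambda>0$, this order yields about $0.8657n$ assignments for large $n$. For the same costs, among all rules that see only the zeros, the customary order (all rows first) is asymptotically the worst, with $0.8073n$, and alternating between rows and columns is asymptotically the best, with $0.8188n$.

linear assignment problem • reduced matrix • matching • edge cover • random graph process

## Introduction

The usual first move in an assignment problem is to subtract from each row its minimum, and then to do the same for each column. Nawijn and Dorhout [7] found that in a random matrix the resulting zeros admit about $\gamma_0n$ assignments, where

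$$\gamma_0=2-\exp(-1/e)-\exp(-\exp(-1/e))\approx0.8073 .$$

Nothing forces the rows to come first, however. We ask which order is the best and which is the worst.

Call the rows and columns *lines*, and let $L$ be the set of all $2n$ lines. The entries $c_{vw}\ge0$ are costs on the edges of the complete bipartite graph on $L$. To *reduce* a line is to subtract its current minimum from all its entries. Each line is reduced once. The amounts $u_v$ subtracted form a *potential*, that is,

$$u_v\ge0,\qquad u_v+u_w\le c_{vw}.$$

The zeros of the reduced matrix form the graph $G(u)$ of edges with $u_v+u_w=c_{vw}$. Let $V$ be the size of a maximum matching in $G(u)$, and let $V^*$ be the maximum of $V$ over all $(2n)!$ orders.

A *blind rule* chooses the next line from the history of the zero positions, possibly with independent randomization. Every order fixed in advance is a blind rule. Two rules play a special part.

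*Standard rule.* Reduce all rows, then all columns.

*Alternating rule.* Reduce a zero-free row and a zero-free column in turn for as long as possible, then the remaining lines.

For the asymptotic results we assume:

1. the costs are independent and nonnegative, with a common distribution function $F$;
2. $F(0)=0$, and on some interval $(0,x_0)$ there is a density $\lambda+O(x)$ with $\lambda>0$.

Exponential costs and costs uniform on $[0,1]$ qualify. In [7] the limit $\gamma_0$ is stated for every continuous $F$. We make claims only under Assumption 2, because the independence of successive reductions in our proofs comes from the exponential law.

We show that under every blind rule $V/n$ lies asymptotically between $\gamma_0$ and

$$\gamma_1=\frac{2\ln2}{1+\ln2}\approx0.8188,$$

and that the two rules above attain the two ends. We also determine $V^*$ for every nonnegative matrix, and find the limit of $V^*/n$.

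We know of no earlier study of the order of reduction, but several ingredients have precedents. Random minimum edge covers were analysed by Hessler and Wästlund [1] and by Khandwawala and Sundaresan [3], and the root of $\omega=e^{-\omega}$ appears in both papers. The matching number $0.866n$ of a random bipartite mapping goes back to Meir and Moon [5], see [2]. The change of variables in Lemma 3(a) is of the kind used by Mordant [6] for optimal assignments. Section 2 adapts the differential equation method, and the alternating rule is a bipartite relative of the first phase of the min-degree graph process; see Wormald [9] for both.

Section 1 treats $V^*$ for general $n$. Section 2 turns blind rules into a deterministic control problem, which is solved in Section 3. The limits are collected in Section 4.

## 1. The best order for general $n$

An *edge cover* is a set of edges meeting every line. An inclusion-minimal edge cover $S$ is a forest of $2n-|S|$ stars.

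**Observation 1.** By linear programming duality and total unimodularity, the minimum cost of an edge cover equals the maximum of $\sum_vu_v$ over all potentials [8, Ch. 19]. For any cover $S$ and any potential $u$,

$$c(S)\ge\sum_v\deg_S(v)\,u_v\ge\sum_vu_v .$$

Hence $S$ has minimum cost if and only if some potential $u$ *fits* $S$, meaning that $S\subseteq G(u)$ and that $u_v=0$ whenever $\deg_S(v)\ge2$. In that case every maximizing potential fits $S$.

Let $S^*$ be a minimum-cost edge cover with as few edges as possible.

**Lemma 1.** *For every potential $u$, a matching in $G(u)$ has at most $2n-|S^*|$ edges.*

**Proof.** Let $N$ consist of one edge from each star of $S^*$, and suppose that $M\subseteq G(u)$ is a larger matching. Then $M\cup N$ contains an alternating path $P$ whose end lines $v,w$ are not met by $N$. These lines are leaves of $S^*$, on distinct edges $e_v,e_w\notin N$.

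Remove $e_v$, $e_w$ and $N\cap P$ from $S^*$, and add $M\cap P$. The new set is a cover: the matching $N\triangle P$ meets $v$, $w$ and all lines met by $N$, and the other leaves keep their edges. It has fewer edges than $S^*$. It costs no more, since

$$c(M\cap P)=\sum_{\ell\in P}u_\ell\le c(N\cap P)+u_v+u_w\le c(N\cap P)+c(e_v)+c(e_w).$$

This contradicts the choice of $S^*$. $\square$

**Lemma 2.** *Some order of reduction produces a potential that fits $S^*$.*

**Proof.** Let $u$ be a vertex of the polytope of potentials that maximizes $\sum_v u_v$. It fits $S^*$. Every component of $G(u)$ meets $L_0=\{v:u_v=0\}$. Otherwise we could add $\pm\varepsilon$ on its rows and $\mp\varepsilon$ on its columns, and $u$ would not be a vertex.

Reduce the lines outside $L_0$ in order of increasing distance from $L_0$ in $G(u)$. Suppose inductively that each earlier line $w$ was reduced by $u_w$. When the turn of $v$ comes, its entries are at least $c_{vw}-u_w\ge u_v$, with equality at a neighbour nearer to $L_0$. So $v$ is reduced by $u_v$.

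Reduce the lines of $L_0$ last. They contain zeros by then, since $S^*\subseteq G(u)$, and nothing changes. $\square$

The graph $S^*$ contains a matching of size $2n-|S^*|$, so the two lemmas give the following result.

**Theorem 1.** *For every nonnegative matrix, $V^*=2n-|S^*|$. A single order maximizes both the number of assignments and the lower bound $\sum_vu_v$.*

To evaluate $V^*$ we take the costs to be exponential with mean one, from here until Section 4.

**Lemma 3.** *(a) Let $\mathcal F$ be a spanning forest on $L$ with one root in each tree. Define $u$ by $u_v=0$ at the roots and $u_v+u_w=c_{vw}$ on $\mathcal F$. Then $u$ is a potential with probability $n^{-|\mathcal F|}$, and on that event $G(u)=\mathcal F$ almost surely.*

*(b) Suppose that each of $k$ items independently points to at most one item, choosing any given item (itself included) with probability $\theta$. Then the probability that no cycle is formed is $1-k\theta$.*

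**Proof.** (a) The passage from the costs on $\mathcal F$ to the values of $u$ off the roots is linear, with determinant $\pm1$. For $u\ge0$, an edge of $\mathcal F$ contributes the density $e^{-u_v-u_w}$. Any other edge satisfies its constraint, almost surely strictly, with probability $e^{-u_v-u_w}$. The product is $\exp(-n\sum_v u_v)$, whose integral is $n^{-|\mathcal F|}$.

(b) Inclusion–exclusion over families of disjoint cycles gives $\det(I-\theta\mathbf 1\mathbf 1^{T})=1-k\theta$. $\square$

Let $f$ map each row to a uniformly chosen column and each column to a uniformly chosen row, all independently. Let $\Gamma$ be the graph with edges $\{v,f(v)\}$, $v\in L$.

**Lemma 4.** *For exponential costs, $V^*$ is distributed as the size of a maximum matching in $\Gamma$.*

**Proof.** Fix an inclusion-minimal cover $S$. Let its single-edge stars join row $i_h$ to column $j_h$, for $h=1,\dots,k$. We first show that

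$$P(S^*=S)=n^{-|S|}\,2^k\Bigl(1-\frac k{2n}\Bigr).\tag{1}$$

Let $\varphi$ assign to each $h$ either a column or the symbol $0$, such that the pointers $h\to g$ defined by $\varphi(h)=j_g$ form no cycle. Add to $S$ the edges $\{i_h,\varphi(h)\}$ with $\varphi(h)\ne0$. Root the resulting forest at the centres of the larger stars and at the columns $j_h$ with $\varphi(h)=0$. Let $u^\varphi$ be the vector of Lemma 3(a). If $u^\varphi$ is a potential, it fits $S$.

Conversely, suppose that some potential fits $S$, and choose such a potential $u$ with $\sum_hu_{j_h}$ least. Call $h$ *grounded*, recursively, if one of the following holds:

- $u_{j_h}=0$;
- row $i_h$ has a zero outside the columns $j_1,\dots,j_k$;
- row $i_h$ has a zero in a column $j_g$ with $g$ already grounded.

If some indices were not grounded, we could move a small amount from $u_{j_h}$ to $u_{i_h}$ for all of them at once, contrary to minimality. So all are grounded, and $u=u^\varphi$ for some $\varphi$.

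This $\varphi$ is almost surely unique. All fitting potentials agree on the larger stars, and satisfy $u_{j_h}\ge0$ and

$$u_{j_h}\ge c_{i_hj_h}-c_{i_h\varphi(h)}+u_{\varphi(h)}\qquad(\varphi(h)\neq0).$$

Induction along the pointers gives $u_{j_h}\ge u^\varphi_{j_h}$. Thus any two of the $u^\varphi$ that are potentials coincide, and their zero graph determines $\varphi$.

The optimal cover is almost surely unique, so Lemma 3(a) gives

$$P(S^*=S)=n^{-|S|}\sum_\varphi n^{-\#\{h:\ \varphi(h)\ne0\}}.$$

The choices for each $h$ have total weight $2$. Lemma 3(b) with $\theta=1/(2n)$ now yields (1).

Next we construct from $f$ a set $A$ with $f(A)=L\setminus A$. The requirement is that a line belongs to $A$ exactly when none of its preimages does. This determines membership off the cycles of $f$. It also determines membership on any cycle that contains the image of an off-cycle member of $A$. On each remaining cycle either the rows or the columns may be taken, and we take the rows.

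The edges $\{v,f(v)\}$, $v\in A$, form a star forest $S(f)$ covering $L$. The set $L\setminus A$ has one line in each star and meets every edge of $\Gamma$. Hence a maximum matching in $\Gamma$ has $2n-|S(f)|$ edges.

To compute $P(S(f)=S)$, specify $K=\{h:j_h\in A\}$. This fixes $A$ and the values of $f$ on $A$, an event of probability $n^{-|S|}$. Our convention on cycles is then respected exactly when the pointers $h\to g$ defined by $f(i_h)=j_g$ form no cycle within $K$. By Lemma 3(b),

$$P(S(f)=S)=n^{-|S|}\sum_K\Bigl(1-\frac{|K|}n\Bigr),$$

which equals (1). Theorem 1 completes the proof. $\square$

## 2. Blind rules as schedules

Reducing a line that contains a zero changes nothing. We therefore count as *steps* only the reductions of zero-free lines. There are at most $n$ row steps and at most $n$ column steps. Let $G_t$ be the graph of zeros after $t$ steps.

**Observation 2.** Under a blind rule, given the history, the nonzero entries remain independent exponential variables with mean one. This follows by induction from lack of memory. Hence a row step joins an isolated row to a uniformly chosen column, and a column step does the reverse.

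We describe this process by a deterministic one. A *schedule* is a finite sequence of row and column steps, each with a size $x\ge0$. It acts on a *state* $(a,b)$, initially $(1,1)$, and on a function $H$ on $[0,1]^2$, initially $H(p,q)=p+q$:

$$\begin{aligned}
\text{row step:}\quad&(a,b)\to(a-x,\ be^{-x}),&&H(p,q)\to H(p,\ qe^{-xp});\\
\text{column step:}\quad&(a,b)\to(ae^{-x},\ b-x),&&H(p,q)\to H(pe^{-xq},\ q).
\end{aligned}\tag{2}$$

The *value* of the schedule is $2-H(1,1)$ for the final $H$. A schedule is *admissible* if its states stay nonnegative, and *complete* if moreover it ends at $(0,0)$.

The maps of $(a,b)$ and of $(p,q)$ in (2) are $(1+x)$-Lipschitz in the maximum norm, and they are Lipschitz in $x$. So, for schedules of bounded total size, altering the sizes by $\eta$ in total alters the final state and the value by $O(\eta)$.

**Lemma 5.** *Let the costs be exponential. For a run of a blind rule, let $\Sigma$ be the schedule with the same sequence of row and column steps, each of size $1/n$. With probability tending to one, uniformly over all blind rules:*

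*(a) $V/n$ differs from the value of $\Sigma$ by $O(n^{-1/11})$;*

*(b) at all times the fractions of zero-free rows and columns are within $n^{-1/3}$ of the state of $\Sigma$;*

*(c) the value of $\Sigma$ is within $O(n^{-1/3})$ of the value of a complete schedule.*

**Proof.** (a) Put $\delta=1/11$. Regard a reduced line as a child of the line to which it is joined, and let $s$ count a given line together with its descendants. A step raises $s$ by one with conditional probability at most $s/n$. It therefore multiplies the expectation of $s(s+1)\cdots(s+11)$ by at most $1+12/n$, so $Es^{12}=O(1)$ at the end. Hence, with probability tending to one, no component ever exceeds $n^\delta$ lines. We stop the process if one does.

Keep each row with probability $p$ and each column with probability $q$, independently. For given $G_t$, let $nI_t(p,q)$ be the expected independence number of the subgraph on the kept lines. Then $I_0=p+q$. At the end, $V/n=2-I_t(1,1)$ by König's theorem.

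For a column $j$, let $g_j(p,q)$ be the probability that keeping $j$, rather than discarding it, raises this independence number. Then

$$\partial_qI_t=\frac1n\sum_jg_j .$$

Joining an isolated row $i$ to $j$ lowers the independence number by one exactly when $i$ and $j$ are kept and $j$ lies in every maximum independent set. Thus $I_{t+1}-I_t=-pq\,g_j/n$. By Observation 2, a row step gives

$$I_{t+1}-I_t=-\frac{pq}n\,\partial_qI_t+(Z_{t+1}-Z_t),\tag{3}$$

where $Z_t(p,q)$ is a martingale with $Z_0=0$. For a column step, $\partial_p$ replaces $\partial_q$.

The event defining $g_j$ involves only the component of $j$. So the partial derivatives of order $k\le2$ of the increments of $I_t$ and $Z_t$ are $O(n^{k\delta-1})$ on the unit square. Consequently the second derivatives of $I_t$ and $Z_t$ are $O(n^{2\delta})$, and by Doob's inequality, at each point,

$$P\bigl(\max_t|\nabla Z_t|>n^{-\delta}\bigr)=O(n^{4\delta-1}).$$

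Apply this on a grid of mesh $n^{-3\delta}$, and interpolate by means of the second derivatives. With probability $1-O(n^{10\delta-1})$ we obtain $\nabla Z_t=O(n^{-\delta})$ uniformly in $t,p,q$. The same bound holds for $Z_t$, since $Z_t(0,0)=0$.

On this event (3) and Taylor's formula show that $Y_t=I_t-Z_t$ satisfies

$$Y_{t+1}(p,q)=Y_t(p,qe^{-p/n})+O(n^{-1-\delta})$$

at a row step, and symmetrically at a column step. This is the recursion (2), with errors that sum to $O(n^{-\delta})$ in the supremum norm.

(b) A row step lowers the fraction of zero-free rows by $1/n$. It lowers the fraction $\hat b$ of zero-free columns by $1/n$ with probability $\hat b$. The drift thus agrees with (2) up to $O(n^{-2})$, and the martingale increments are at most $1/n$. Doob's and Gronwall's inequalities give the claim.

(c) Let $y\le1$ be the total size of the column steps made so far. Then $a=e^{-y}(1-r)$, where $r$ starts at $0$ and grows by $xe^{y}$ at each row step. By (b) the final $r$ is at most $1+en^{-1/3}$. The same holds with rows and columns exchanged.

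Dividing all sizes by $1+en^{-1/3}$ therefore makes the schedule admissible. Its final state is $O(n^{-1/3})$, so two more steps of that order complete it. $\square$

## 3. The extreme schedules

**Lemma 6.** *The value of a complete schedule is at most $\gamma_1$.*

**Proof.** Run the steps continuously, with the accumulated size as time. During a row step $a'=-1$ and $b'=-b$, and a column step is symmetric. With $\sigma=(a+b)/2$, both kinds of step give

$$(1-ab)'+2\sigma'=-(1-ab).$$

Since $\sigma'<0$ and $1-\sigma^2\le1-ab$, the function

$$\Phi=\ln\frac{(1-ab)(1+\sigma)}{1-\sigma}$$

satisfies

$$\Phi'=\frac{(1-ab)'}{1-ab}+\frac{2\sigma'}{1-\sigma^2}\le-1 .$$

It tends to $\ln4$ at the start and is $0$ at the end. So the total size $s$ is at most $2\ln2$.

To evaluate the final $H(1,1)$, start at $(p,q)=(1,1)$, apply the substitutions (2) from the last step to the first, and take $p+q$. Along this path

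$$(p+q)'=-pq\ge-(p+q)^2/4 .$$

Hence $H(1,1)\ge4/(2+s)$, and the value is at most $2s/(2+s)\le\gamma_1$. $\square$

The lower bound takes more work. We will show that, whatever has been done so far, the worst way to finish is to do all remaining rows first or all remaining columns first.

**Lemma 7.** *After any admissible schedule,*

$$a\le e^{b-1},\qquad b\le e^{a-1},\tag{4}$$

*and on the unit square*

$$a\le H_p\le1,\qquad b\le H_q\le1,\qquad H_{pp}\ge0,\qquad H_{qq}\ge0,\qquad H_{pq}\le0.\tag{5}$$

**Proof.** These hold initially, and by symmetry it suffices to consider a row step. It leaves $be^{-a}$ unchanged, while $(ae^{-b})'=(ab-1)e^{-b}\le0$. This gives (4).

Put $Q=qe^{-xp}$ and $\tilde H(p,q)=H(p,Q)$. Then

$$\begin{gathered}
\tilde H_p=H_p-xQH_q,\qquad \tilde H_q=e^{-xp}H_q,\qquad \tilde H_{qq}=e^{-2xp}H_{qq},\\
\tilde H_{pq}=e^{-xp}(H_{pq}-xQH_{qq}-xH_q),\\
\tilde H_{pp}=H_{pp}-2xQH_{pq}+x^2Q^2H_{qq}+x^2QH_q ,
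\end{gathered}$$

so (5) persists. $\square$

For a state $(a,b)$ write $\alpha=e^{-a}$, $\beta=e^{-b}$, $\kappa=\beta(1-ab)$ and

$$q_0=e^{-a\beta},\quad p_0=e^{-bq_0},\qquad p_1=e^{-b\alpha},\quad q_1=e^{-ap_1}.$$

Let $H$ be the current function. Finishing with a column step of size $b$ and a row step of size $a\beta$ gives the value $2-H(p_0,q_0)$. Finishing with a row step of size $a$ and a column step of size $b\alpha$ gives $2-H(p_1,q_1)$. If $a,b>0$, then $p_1>p_0$ and $q_0>q_1$.

**Lemma 8.** *If $0<a,b\le1$ and (4) holds, then*

$$\Theta:=\frac{p_0-\kappa}{p_0\,b\,(1-\kappa)}\ \ge\ \frac{q_0-q_1}{p_1-p_0}.$$

**Proof.** Put $\rho=1-a$, $z=a(1-b)$ and

$$\chi(x)=\frac{1-e^{-x}}x=\int_0^1e^{-xs}\,ds .$$

By (4), $1-b\le-\ln a\le\rho/a$, so $0\le z\le\rho$. Also by (4), $b\alpha\le1/e$, $b-a\le\rho^2/2$ and $a-b\le(1-b)^2/2$. Consequently

$$a(b-a)\le\rho/8,\qquad ab(a-b)\le\rho/8.\tag{6}$$

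*The right side.* We have

$$q_0-q_1=ab\int_\alpha^1\exp(-bt-ae^{-bt})\,dt,\qquad p_1-p_0=ab\int_\beta^1\exp(-at'-be^{-at'})\,dt'.$$

Substitute $t=1-\theta(1-\alpha)$ and $t'=1-\theta(1-\beta)$, with $0\le\theta\le1$. The first exponential divided by the second equals $e^{abJ}$, where

$$J=\theta\int_0^1\Delta(s)\,ds-\int_0^{t'}\Delta(s)\,ds+\int_{t'}^te^{-bs}\,ds,\qquad \Delta(s)=e^{-as}-e^{-bs}.$$

Here $|\Delta(s)|\le|a-b|s$ and $t-t'=\theta(\alpha-\beta)$.

If $a\ge b$, only the middle term can be positive, and (6) gives $abJ\le ab(a-b)/2\le\rho/16$. If $a\le b$, then $J\le(b-a)(\frac12+\alpha)$, and (6) gives $abJ\le(\frac12+\frac1e)\rho/8\le\rho/9$. Since $e^{\rho/9}\le1+\rho/8$,

$$\frac{q_0-q_1}{p_1-p_0}\le\frac{1-\alpha}{1-\beta}\Bigl(1+\frac\rho8\Bigr).\tag{7}$$

*The left side.* Put $\psi(b)=b/(e^b-1)$. From $\kappa/p_0=(1-ab)e^{-b(1-q_0)}$ and $1-ab=\rho+z$ we obtain

$$\Theta=\frac{1-\alpha}{1-\beta}\cdot\frac{1+(\rho+z)D}{W},\tag{8}$$

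where

$$D=\beta\,\chi(a\beta)\,\chi\bigl(b(1-q_0)\bigr),\qquad W=\chi(a)\bigl(1+a\psi(b)\bigr).$$

Jensen's inequality gives $\chi(x)\ge e^{-x/2}$, and $1-q_0\le a\beta$. Hence $D\ge\exp(-b-a(1+b)\beta/2)$. This bound decreases in $b$, so

$$D\ge e^{-1-1/e}\,e^{\rho/e}\ge0.25+0.09\rho .\tag{9}$$

The function $\psi(b)=\frac b2\coth\frac b2-\frac b2$ is convex, with $\psi(0)=1$ and $\psi(1)>0.58$. Thus $\psi(b)\le\psi(1)+0.42(1-b)$, and

$$W\le w(a)+0.42\,z\,\chi(a),\qquad w(a)=\chi(a)+(1-\alpha)\psi(1).$$

Now $w(1)=1$ and $w'(1)=2/e-1+\psi(1)/e>-0.051$. Moreover

$$e^aw''(a)=\int_0^1s^2e^{a(1-s)}\,ds-\psi(1)\le2e-5-\psi(1)<0 .$$

So $w(a)\le1+0.051\rho$. By convexity $\chi(a)\le\chi(1)+\rho/e$, whence $0.42\chi(a)\le0.27+0.16\rho$. It follows that

$$W\,(1+\rho/8)\le1+0.176\rho+0.01\rho^2+z(0.27+0.22\rho).$$

Together with (9) and $z\le\rho\le1$, this yields

$$\begin{aligned}1+(\rho+z)D-W(1+\rho/8)&\ge0.074\rho+0.08\rho^2-z(0.02+0.13\rho)\\&\ge0.054\rho-0.05\rho^2\ \ge\ 0 .\end{aligned}$$

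Comparison of (7) and (8) ends the proof. $\square$

**Lemma 9.** *The value of a complete schedule is at least $\gamma_0$.*

**Proof.** Run the schedule continuously, and put $h_0=H(p_0,q_0)$ and $h_1=H(p_1,q_1)$ for the current function and state. At the start both equal $2-\gamma_0$. At the end both equal $H(1,1)$. It suffices to show that $\max(h_0,h_1)$ never increases.

By symmetry, consider a row step. Two consecutive row steps act as a single one, so $h_1$ is constant. If $b=0$, then $h_0=h_1$ throughout the step. Otherwise $a,b>0$ in the interior of the step. There $H$ changes at rate $-pqH_q$, while

$$q_0'=\kappa q_0,\qquad p_0'=p_0q_0b(1-\kappa).$$

Therefore, with the derivatives of $H$ taken at $(p_0,q_0)$,

$$h_0'=p_0q_0b(1-\kappa)\,(H_p-\Theta H_q).$$

The segment from $(p_0,q_0)$ to $(p_1,q_1)$ has negative slope, so $H$ is convex along it by (5). Using $H_q\ge0$ and Lemma 8, we get

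$$h_1-h_0\ge(p_1-p_0)H_p-(q_0-q_1)H_q\ge(p_1-p_0)(H_p-\Theta H_q).$$

Hence $h_0'<0$ whenever $h_0>h_1$, as required. $\square$

## 4. Asymptotic results for $V$ and $V^*$ $(n\to\infty)$

We first pass from exponential costs to general ones.

**Lemma 10.** *A matrix satisfying Assumptions 1 and 2 can be coupled with an exponential matrix so that, with probability tending to one, every order of reduction produces the same sequence of zero patterns in both.*

**Proof.** Rescale so that $\lambda=1$, and put $\tau=4\ln n/n$. With probability tending to one, every line has an entry below $\tau/2$. Then every potential has all $u_v<\tau/2$, so entries of size at least $\tau$ never become zero. Replacing these entries by $\tau$ affects no reduction.

By Assumption 2, the squared Hellinger distance between the laws of $\min(c_{vw},\tau)$ in the two models is $O(\tau^3)$. For the whole matrices it is $O(n^2\tau^3)=o(1)$. The total variation distance between the truncated matrices therefore tends to zero. $\square$

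It remains to compute three limits for exponential costs.

The standard rule makes $n$ row steps and then, by Lemma 5(b), $n/e+o(n)$ column steps. By (2) the value of its schedule tends to $\gamma_0$.

Under the alternating rule, pairs of steps form an Euler scheme for

$$a'=-(1+a)/2,\qquad b'=-(1+b)/2 .$$

Thus both coordinates of the state are $2e^{-s/2}-1+O(1/n)$ at total size $s$. By Lemma 5(b), alternation ends at $s=2\ln2+o(1)$, and only $o(n)$ steps remain. The substitutions in (2) likewise form an Euler scheme for $p'=q'=-pq/2$, whose solution from $(1,1)$ is $p=q=2/(2+s)$. The value therefore tends to $2-4/(2+2\ln2)=\gamma_1$.

For $V^*$ we use Lemma 4 and the familiar argument for random mappings. A maximum matching in $\Gamma$ has $2n-|A|$ edges. The tree of iterated preimages of a given line converges in law to a Poisson(1) branching process, which is almost surely finite. A line belongs to $A$ exactly when none of its preimages does. So $P(v\in A)$ tends to the solution of $\omega=e^{-\omega}$. Changing one value of $f$ changes the matching number by at most one, so its variance is $O(n)$ by the Efron–Stein inequality.

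With Lemmas 5, 6, 9 and 10, this establishes our main result.

**Theorem 2.** *Let the costs satisfy Assumptions 1 and 2, and let $n\to\infty$.*

*(a) For every $\varepsilon>0$, uniformly over all blind rules,*

$$P\bigl(\gamma_0-\varepsilon\le V/n\le\gamma_1+\varepsilon\bigr)\to1 .$$

*(b) Under the standard rule $V/n\to\gamma_0\approx0.8073$. Under the alternating rule*

$$V/n\to\gamma_1=\frac{2\ln2}{1+\ln2}\approx0.8188 .$$

*(c) For the best of all orders,*

$$V^*/n\to2(1-\omega)\approx0.8657,\qquad\text{where }\omega=e^{-\omega}.$$

*The limits in (b) and (c) hold in probability and in expectation.*

Alternation also improves the lower bound $\sum_vu_v$. For exponential costs each step subtracts $1/n$ on average, so the expected bound tends to $2\ln2\approx1.386$. The standard rule gives $1+1/e\approx1.368$, the bound of Lazarus [4]. The order of Theorem 1 requires the solution of an edge cover problem, and serves as a benchmark rather than as a cheap start procedure.

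Table 1 compares the standard rule with the best order for small $n$. Its first row is taken from [7], and its second follows from (1). Theorem 2(a) is asymptotic, and we do not know whether the standard rule minimizes $EV$ among blind rules for every finite $n$.

**Table 1.** Expected fraction of rows assigned, exponential costs

| $n$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| Standard rule | 1.000 | 0.914 | 0.877 | 0.860 | 0.807 |
| Best order | 1.000 | 0.963 | 0.937 | 0.919 | 0.866 |
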